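# A Sharp Threshold Between Exact Convex Relaxation and NP-Hardness for a Permutation-Free ICA Contrast

Claude

*Autonomous unpublished manuscript*

***Abstract*—A weighted sum of output kurtoses can remove the permutation ambiguity of independent component analysis (ICA). We ask whether it thereby turns ICA into a convex problem. We treat real mixtures whose weights and kurtoses have matching signs and are bounded away from zero and infinity. For a small perturbation of the cumulant tensor, a single semidefinite program returns the global maximizer of the contrast, without rounding, once the kurtosis gap exceeds a constant times the *square* of the noise level. For evenly spaced weights in $[1,r]$, $1<r\le2$, and vanishing noise, we find the critical constant $2(1+r)^2/(1+2r)$. Above it, the program is exact in all large dimensions. Below it, maximizing the contrast is NP-hard, although the same instances are tractable with equal weights. For $N$ bounded sources with kurtosis gap $\bar\delta$, the program is exact and sorts the sources with high probability from $(4+o(1))V\bar\delta^{-2}\log N$ samples, where $V$ bounds the asymptotic variance of a sample kurtosis. If this bound is not redundant and $N\bar\delta$ is small enough, no estimator can improve the constant 4.**

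***Index Terms*—Blind source separation, computational complexity, contrast functions, independent component analysis (ICA), kurtosis, semidefinite programming.**

## I. Introduction

Let $N$ real independent sources $\mathbf s$ be observed, after prewhitening, as

$$\mathbf z=\mathbf Q\mathbf s$$

with $\mathbf Q$ orthogonal and unknown. ICA looks for an orthogonal $\mathbf F$ such that $\mathbf y=\mathbf{Fz}$ restores the sources. Classical contrasts determine $\mathbf F$ up to the signs and the order of its rows [5]. Zarzoso, Comon, and Phlypo [14] showed that the order can be fixed as well. Their kurtosis value priors (KVP) contrast is

$$\Psi_\alpha(\mathbf F)=\sum_{i=1}^N\alpha_i\mu_i \tag{1}$$

where $\mu_i$ is the kurtosis of $y_i$. With distinct kurtoses and distinct weights of the right signs, its global maximizer sorts the sources. They maximize (1) by Jacobi sweeps, without a guarantee of global optimality.

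Fixing the order has a consequence that seems not to have been examined. A convex relaxation that treats all outputs alike has among its solutions an average over the $N!$ orderings, which is not a separator. The weights remove this obstruction. *Does ICA then become a convex problem?* The question matters for perturbed cumulants, whose maximizer has no closed form. It is delicate because $N$ bounded kurtoses always have a gap of order $1/N$ or less.

The closest work is by Gilman, Burer, and Balzano [7], who relax a sum of *quadratic* forms in orthonormal vectors. For commuting forms, their relaxation is an assignment problem. If the assignment is unique, the relaxation stays exact in a neighborhood of unspecified size; see [4] for a general theory of such stability. We combine their coupling constraint with the moment relaxation used for one tensor component in [11]. Earlier semidefinite methods for tensor decomposition and ICA [10], [12] find components through rounding or random objectives, and do not maximize a joint contrast. On the nonconvex side, [9] proves convergence of Jacobi-type algorithms to stationary points, and [8] excludes spurious local maxima for equal weights, equal kurtoses, and no noise. Auddy and Yuan [2] obtain the optimal estimation rate, up to permutation, in polynomial time from about $N^2$ samples.

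We give a test of global optimality and use it to prove that a convex relaxation of (1) is exact under explicit conditions (Section III). For evenly spaced weights, the condition on the kurtosis gap is optimal, constant included, among all polynomial-time methods unless P = NP (Section IV). With sample cumulants, the relaxation reaches the information-theoretic threshold for sorting the sources (Section V).

## II. Preliminaries and Assumptions

Let $\mathcal C$ be a real symmetric fourth-order tensor, in practice the estimated cumulant tensor of $\mathbf z$. We write $\mathcal C(\mathbf x)=\mathcal C(\mathbf x,\mathbf x,\mathbf x,\mathbf x)$, so that $\mu_i=\mathcal C(\mathbf f_i)$, where $\mathbf f_i$ is the $i$th row of $\mathbf F$. A tensor acts on matrices by $\mathcal C[\mathbf M]_{ij}=\sum_{kl}\mathcal C_{ijkl}M_{kl}$. The spectral norm $\|\mathcal C\|$ and the relation $\mathcal C\succeq0$ refer to this $N^2\times N^2$ operator. Euclidean and Frobenius norms are denoted by $|\cdot|$ and $\|\cdot\|_F$.

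Our constructions are orthogonally equivariant, so the analysis may take $\mathbf Q=\mathbf I$. Write

$$\mathcal C=\sum_j\kappa_j\mathbf e_j^{\otimes4}+\mathcal E,\qquad \mathcal E_{jjjj}=0 .$$

Errors on the source kurtoses are thus included in $\kappa_j$, and $\mathcal E$ holds the residual cross-cumulants. We measure the latter by

$$\eta^2=\max_{j,k}\max\Big\{\sum_l\mathcal E_{jjkl}^2,\ \sum_l\mathcal E_{jlll}^2\Big\},\qquad \varepsilon=\max\{\|\mathcal E\|,\sqrt N\eta\}.$$

We call $\eta$ the noise level. The kurtosis gap is

$$\delta=\min\{\kappa_j-\kappa_i:\ \alpha_j>\alpha_i\}$$

with $\delta=+\infty$ if all weights are equal. The weights are nondecreasing, and $\Delta$ is the largest difference between consecutive weights of the same sign (zero if there are none).

*1) First Assumption (A1):* For some $1\le r\le K$ and all $i$,

$$1\le|\alpha_i|\le r,\qquad 1\le|\kappa_i|\le K,\qquad \alpha_i\kappa_i>0 .$$

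The lower bounds only fix the scales of $\alpha$ and $\mathcal C$.

The second assumption is needed in Section V only. For a standardized variable $s$, let

$$\psi(s)=s^4-2\mathrm E\{s^4\}s^2-4\mathrm E\{s^3\}s+\mathrm E\{s^4\},\qquad v=\mathrm E\{\psi(s)^2\}.$$

These are the influence function and the asymptotic variance of the sample kurtosis.

*2) Second Assumption (A2):* We observe $T$ independent copies of $\mathbf{Hs}+\mathbf b$, with $\mathbf H$ invertible and $\mathbf H,\mathbf b$ unknown. The sources are independent and standardized, with ensemble kurtoses $\bar\kappa_j$, and

$$|s_j|\le M,\qquad |\bar\kappa_j|\ge1/M,\qquad v_j\le V. \tag{2}$$

Moreover, $\bar\kappa_{j+1}-\bar\kappa_j\ge\bar\delta>0$. The constants $M$ and $V>0$ do not depend on $N$.

## III. Convex Formulation

Replacing $\mathbf f_i^{\otimes4}$ in (1) by a fully symmetric tensor $\mathcal X_i$ gives the semidefinite program

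$$\max\ \sum_i\alpha_i\langle\mathcal C,\mathcal X_i\rangle\quad\text{subject to}\quad \mathcal X_i\succeq0,\quad \operatorname{tr}\mathcal X_i[\mathbf I]=1,\quad \sum_i\mathcal X_i[\mathbf I]=\mathbf I. \tag{3}$$

It has polynomial size and depends only on $\mathcal C$ and $\alpha$.

We say that (3) is *exact at* an orthogonal matrix $\mathbf F$ if its solutions are precisely

$$\mathcal X_i=\sum_jP_{ij}\mathbf f_j^{\otimes4},\qquad \mathbf P\text{ bistochastic},\quad P_{ij}=0\text{ if }\alpha_i\ne\alpha_j. \tag{4}$$

In that case, $\mathbf F$ is the only global maximizer of (1), up to signs and exchanges of equally weighted rows. If the weights are distinct, (3) has a unique solution, and the separator is read from $\mathcal X_i[\mathbf I]=\mathbf f_i\mathbf f_i^T$.

*Proposition 1:* Let $\mathbf F$ be a stationary point of (1) with $1\le|\alpha_i|\le r$, $\alpha_i\mu_i>0$, and $|\mu_i|\ge m>0$. Define

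$$\mathcal R=\mathcal C-\sum_j\mu_j\mathbf f_j^{\otimes4},\qquad B_{jk}=\mathcal R(\mathbf f_j,\mathbf f_j,\mathbf f_j,\mathbf f_k),\qquad L_{jk}=\alpha_jB_{jk}$$

and let $\beta$ be the largest row norm of $\mathbf B$. Then (3) is exact at $\mathbf F$ if

$$2\|\mathbf L\|+3r\|\mathcal R\|\le m/2 \tag{5}$$

and

$$\mu_j-\mu_i>\frac{16\beta^2}{m}(\alpha_j-\alpha_i)\quad\text{whenever }\alpha_j>\alpha_i. \tag{6}$$

The proof is in part A of the Appendix. Only output cumulants enter these conditions. They can therefore certify a stationary point found by the Jacobi sweeps of [14], without solving (3) and without any source model. The next result says when such a point exists.

*Proposition 2:* There are $c,C>0$, depending only on $K$, with the following property. Under A1, if $\varepsilon\le c$ and

$$\delta>\big[\gamma_r+C(\Delta+\varepsilon)\big]\eta^2,\qquad \gamma_r=\frac{2(1+r)^2}{1+2r}, \tag{7}$$

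then (3) is exact at a matrix $\mathbf F$ with $\max_j|\mathbf f_j-\mathbf e_j|\le C\eta$.

Part B of the Appendix gives the proof. As in [3], it certifies an implicitly defined optimizer by means of row-wise perturbation bounds.

The norm $\|\mathcal E\|$ only has to be below a constant, however small the gap. The weights may also be arbitrarily close to each other. The reason is that the noise term competing with the order of outputs $i$ and $j$ carries a factor $\alpha_i-\alpha_j$; see (10). Finally, no gap is needed between equally weighted sources. To isolate one source, it suffices to give it an unshared weight and to tie the others as far as the signs and the order allow.

## IV. If the Kurtosis Gap Is Smaller

One might expect a stronger relaxation, or another algorithm, to improve on the constant $\gamma_r$. This is impossible unless P = NP.

Fix a rational $r\in(1,2]$ and take the weights $\alpha_i=1+(r-1)i/N$. For $\gamma,p>0$, let $\mathcal T(\gamma,p)$ be the set of rational symmetric tensors, of any dimension $N$, such that

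$$1\le\kappa_j\le2,\qquad \varepsilon\le N^{-p},\qquad \delta>\gamma\eta^2 .$$

*Proposition 3:* For these weights and every $p>0$, the following hold.

1. If $\gamma>\gamma_r$, then (3) is exact for every tensor in $\mathcal T(\gamma,p)$ of sufficiently large dimension.
2. If $\gamma<\gamma_r$, there is $p'$ such that approximating $\max_{\mathbf F}\Psi_\alpha(\mathbf F)$ within $N^{-p'}$ on $\mathcal T(\gamma,p)$ is NP-hard.

The first claim follows from Proposition 2, since $\Delta$ and $\varepsilon$ tend to zero. The second is proven in part C of the Appendix. For weights spread over $[1,2]$, the transition is at $\delta=\frac{18}{5}\eta^2$.

The mechanism is as follows. Adjusting the separator to the noise can raise an output kurtosis by $2\eta^2$ or lower it by $(\gamma_r-2)\eta^2$. Below the threshold, many pairs of neighboring sources can thus be brought to a tie. Their orders then interact, and the interactions can encode any graph.

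The hardness is due to the weights alone. On the same tensors, equal weights give $\delta=+\infty$, so (3) is exact by Proposition 2. The hardness even persists when $\mathbf Q$ is known. It is a worst-case statement about maximizing the contrast, and does not rule out approximate separation.

## V. Sample-Size Analysis

Under A2, center and whiten the data with their sample mean and covariance, and let $\mathcal C$ be the resulting sample cumulant tensor. An estimated separator $\mathbf W$, whitening included, has global matrix $\mathbf G=\mathbf{WH}$. We say that it *sorts the sources* if $|G_{jj}|>2|G_{jk}|$ for all $k\ne j$.

*Proposition 4:* Fix $\xi\in(0,4)$ and $r>1$, and let $N\to\infty$.

1. Let the weights be strictly increasing, with $1\le|\alpha_j|\le r$ and $\alpha_j\bar\kappa_j>0$. Suppose that
$$T\ge(4+\xi)V\bar\delta^{-2}\log N .$$
Then, with probability tending to one uniformly under A2, program (3) is exact and the $j$th row of $\mathbf G$ is within $O(\sqrt{N/T})$ of $\pm\mathbf e_j$ for every $j$. In particular, the sources are sorted.
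2. Let a standardized law have $v>0$ and satisfy the three bounds (2) with some margin. There is $c>0$ such that, if $\bar\delta\le c/N$ and
$$T\le(4-\xi)\,v\,\bar\delta^{-2}\log N,$$
then, for every estimator, the smallest probability of sorting the sources under A2 tends to zero.

The proof is in part D of the Appendix. The two claims match when $V$ is not redundant, meaning that it is the supremum of $v$ over the laws allowed in the second claim. Mixtures of the standardized uniform and symmetric binary laws show that $(M,V)=(2,1)$ is an example.

Since $\bar\delta=O(1/N)$, the threshold is at least of order $N^2\log N$. Unordered ICA appears to have a range of sample sizes, roughly $N\ll T\ll N^2$, in which it is possible but intractable [2]. In the setting of Proposition 4, ordered ICA has no such range. As soon as the order can be estimated uniformly under A2, one convex program gives both the order and the exact maximizer of the sample contrast.

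The kurtosis signs need not be known. The proof shows that $\|\mathcal C-\sum_j\bar\kappa_j\mathbf e_j^{\otimes4}\|\to0$ in probability. Hence, with probability tending to one, the number of negative kurtoses is the number of eigenvalues of $\mathcal C$ below $-1/(2M)$.

## VI. Conclusion

Weights that remove the permutation ambiguity allow a convex program to single out the separator. They also create a combinatorial problem that equal weights do not have. For evenly spaced weights in $[1,r]$, $r\le2$, and vanishing noise, the boundary between these regimes is $\delta=\gamma_r\eta^2$. Sample cumulants of bounded sources lie on the convex side at the minimax sample size for sorting.

Program (3) has $O(N^5)$ variables, so in practice it is better used through Proposition 1, as a check on a faster algorithm. Complex signals, sample-size bounds for unbounded sources, and weights of widely different magnitudes are not covered here.

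## Appendix

### A. Proof of Proposition 1

We work in the basis $\{\mathbf f_j\}$ and identify quartic forms with symmetric tensors. Stationarity under Givens rotations means that $\mathbf L$ is symmetric. Its diagonal is zero.

*1) Multipliers.* By (5), $\beta\le\|\mathcal R\|\le m/(6r)$, so $16\beta^2/m<m/r$. Join the points $(\alpha_j,\mu_j)$ and the origin, in lexicographic order, by a polygonal line. Segments meeting the origin have slope at least $m/r$. With (6), all nonvertical segments therefore have slope at least some $\sigma>16\beta^2/m$. They form the graph of an increasing function $g$. As in Young's inequality, set

$$\nu_j=\int_0^{\alpha_j}g(t)\,dt,\qquad \lambda_j=\int_0^{\alpha_j}(\mu_j-g(t))\,dt .$$

Then $\nu_j+\lambda_j=\alpha_j\mu_j$. The segment leaving the origin contributes at least $m/2$ to each integral, and the remaining contributions are nonnegative. Hence

$$\nu_i+\lambda_j\ge m,\qquad \nu_i+\lambda_j-\alpha_i\mu_j=\int_{\alpha_j}^{\alpha_i}(g(t)-\mu_j)\,dt\ge\frac\sigma2(\alpha_i-\alpha_j)^2. \tag{8}$$

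Define

$$\mathbf M_i=\operatorname{diag}(\lambda)+2\mathbf L+\nu_i\mathbf I,\qquad p_i(\mathbf x)=|\mathbf x|^2\,\mathbf x^T\mathbf M_i\mathbf x-\alpha_i\mathcal C(\mathbf x).$$

For every feasible point of (3), the constraints give

$$\sum_i\langle p_i,\mathcal X_i\rangle=\Psi_\alpha(\mathbf F)-\sum_i\alpha_i\langle\mathcal C,\mathcal X_i\rangle. \tag{9}$$

*2) Sum of squares.* Write $\mathbf{xx}^T=\operatorname{diag}(\mathbf d)+\mathbf W$, where $\mathbf W$ has zero diagonal and rows $\mathbf w_j$. Let $\mathbf b_j$ be the rows of $\mathbf B$. Since $x_j\mathbf x=d_j\mathbf e_j+\mathbf w_j$,

$$|\mathbf x|^2\,\mathbf x^T\mathbf M_i\mathbf x=\sum_j\big[(\nu_i+\lambda_j)d_j^2+4\alpha_jd_j\mathbf b_j^T\mathbf w_j+\mathbf w_j^T\mathbf M_i\mathbf w_j\big].$$

Next, expand $\mathcal R(\mathbf x)=\langle\mathbf{xx}^T,\mathcal R[\mathbf{xx}^T]\rangle$ and use $x_j^2x_kx_l=W_{jk}W_{jl}$ for $k,l\ne j$. This gives $\mathcal R(\mathbf x)=4\sum_jd_j\mathbf b_j^T\mathbf w_j+q(\mathbf W)$, where

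$$q(\mathbf W)=\sum_{jkl}(2-I_{kl})\mathcal R_{jjkl}W_{jk}W_{jl}+\langle\mathbf W,\mathcal R[\mathbf W]\rangle .$$

Each matrix $(\mathcal R_{jjkl})_{kl}$ has Frobenius norm at most $\|\mathcal R\|$, so $|q(\mathbf W)|\le3\|\mathcal R\|\|\mathbf W\|_F^2$ for every $\mathbf W$. Altogether,

$$p_i=\sum_j\big[(\nu_i+\lambda_j-\alpha_i\mu_j)d_j^2+4(\alpha_j-\alpha_i)d_j\mathbf b_j^T\mathbf w_j+\mathbf w_j^T\mathbf M_i\mathbf w_j\big]-\alpha_iq(\mathbf W). \tag{10}$$

Regard the right-hand side as a quadratic form in free variables $(\mathbf d,\mathbf W)$. By (5) and (8), it is at least

$$\sum_j\Big[\frac\sigma2(\alpha_i-\alpha_j)^2d_j^2-4\beta|\alpha_i-\alpha_j||d_j||\mathbf w_j|+\frac m2|\mathbf w_j|^2\Big].$$

Since $\sigma m>16\beta^2$, there is $c_0>0$ such that

$$p_i(\mathbf x)-c_0\Big[\sum_j(\alpha_i-\alpha_j)^2x_j^4+\sum_{j\ne k}x_j^2x_k^2\Big]$$

is a sum of squares of quadratic forms.

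*3) Solution set.* A symmetric tensor $\mathcal X_i\succeq0$ pairs nonnegatively with every such square, so (9) is nonnegative. It vanishes at the points (4), which are therefore optimal.

At any optimum, $(\mathcal X_i)_{jkjk}=0$ for $j\ne k$, and $(\mathcal X_i)_{jjjj}=0$ for $\alpha_j\ne\alpha_i$. Positive semidefiniteness then forces $(\mathcal X_i)_{jkln}=0$ whenever $j\ne k$. By full symmetry, $\mathcal X_i$ is diagonal, and the constraints yield (4). □

### B. Proof of Proposition 2

Implied constants depend only on $K$, and $\varepsilon$ is taken small enough. Let $A_{jk}=\mathcal E_{jjjk}$ and $\mathbf U=\mathbf F-\mathbf I$, with rows $\mathbf a_j$ and $\mathbf u_j$.

Let $\|\cdot\|_*$ denote the largest Euclidean norm of a row or column of a matrix. It is monotone in the moduli of the entries, and

$$\|\mathbf{XY}\|_*\le\max\{\|\mathbf X\|_*\|\mathbf Y\|,\ \|\mathbf X\|\|\mathbf Y\|_*\}.$$

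By definition, $\|\mathbf A\|_*\le\eta$ and $\|\mathbf A\|_F\le\varepsilon$.

*1) A stationary point.* Since $U_{jj}=-|\mathbf u_j|^2/2$,

$$\mu_j=\kappa_j+4\mathbf a_j^T\mathbf u_j-2\kappa_j|\mathbf u_j|^2+O(\varepsilon|\mathbf u_j|^2+|\mathbf u_j|^4). \tag{11}$$

For a small constant $\rho_0$ and $\|\mathbf U\|_F\le\rho_0$, this implies

$$\Psi_\alpha(\mathbf F)-\Psi_\alpha(\mathbf I)\le4r\varepsilon\|\mathbf U\|_F-\|\mathbf U\|_F^2 .$$

Let $\mathbf F$ maximize the contrast among orthogonal matrices in this ball. Then $\|\mathbf U\|_F\le4r\varepsilon<\rho_0$, so $\mathbf F$ is stationary.

*2) Row-wise expansion.* Let $\rho=\|\mathbf U\|_*$. We have

$$\mathcal C(\mathbf f_j,\mathbf f_j,\mathbf f_j,\cdot)=\kappa_j\mathbf e_j+\mathbf a_j+\mathbf z_j,\qquad \mathbf z_j=3\mathcal E(\mathbf e_j,\mathbf e_j,\mathbf u_j,\cdot)+O(|\mathbf u_j|^2).$$

The matrix $\mathbf Z$ with rows $\mathbf z_j$ satisfies $|\mathbf z_j|=O(\varepsilon|\mathbf u_j|)$ and $|Z_{jk}|=O((\eta+\rho)|\mathbf u_j|)$. Thus $\|\mathbf Z\|=O(\varepsilon^2)$ and $\|\mathbf Z\|_*=O(\varepsilon(\eta+\rho))$.

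Write $\simeq$ for equality up to $O(\varepsilon(\eta+\rho))$ in $\|\cdot\|_*$. Orthogonality gives $\mathbf U+\mathbf U^T=-\mathbf{UU}^T\simeq\mathbf 0$. With $\mathbf D=\operatorname{diag}(\kappa)$, the matrix with entries $Y_{jk}=\mathcal C(\mathbf f_j,\mathbf f_j,\mathbf f_j,\mathbf f_k)$ is

$$\mathbf Y=(\mathbf D+\mathbf A+\mathbf Z)(\mathbf I+\mathbf U^T)\simeq\mathbf D+\mathbf A-\mathbf{DU}. \tag{12}$$

The stationarity equations $\alpha_jY_{jk}=\alpha_kY_{kj}$ now give $\mathbf U\simeq\boldsymbol\Omega$, where

$$\Omega_{jk}=\frac{\alpha_jA_{jk}-\alpha_kA_{kj}}{\alpha_j\kappa_j+\alpha_k\kappa_k}.$$

Since $\|\boldsymbol\Omega\|_*\le2\eta$, we get $\rho\le2\eta+O(\varepsilon(\eta+\rho))$. Hence $\rho=O(\eta)$ and $\|\mathbf U-\boldsymbol\Omega\|_*=O(\varepsilon\eta)$.

*3) Output kurtoses.* Substitution in (11) yields

$$\mu_j-\kappa_j=\sum_k\big(4A_{jk}\Omega_{jk}-2\kappa_j\Omega_{jk}^2\big)+O(\varepsilon\eta^2).$$

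Suppose $\kappa_j>0$. The $k$th term is at most $2A_{jk}^2$. With $x=\alpha_k/\alpha_j$, we have $x\kappa_k\ge|x|$ and $A_{jk}=(\kappa_j+x\kappa_k)\Omega_{jk}+xA_{kj}$. The same term therefore equals

$$(2\kappa_j+4x\kappa_k)\Omega_{jk}^2+4xA_{kj}\Omega_{jk}\ \ge\ -\frac{2x^2}{1+2|x|}A_{kj}^2\ \ge\ -(\gamma_r-2)A_{kj}^2 .$$

Up to $O(\varepsilon\eta^2)$, the shift $\mu_j-\kappa_j$ thus lies in $[-(\gamma_r-2)\eta^2,\,2\eta^2]$. For $\kappa_j<0$, changing the signs of $\alpha$ and $\mathcal C$ gives the reflected interval. For weights $\alpha_j>\alpha_i$ of the same sign, it follows that

$$\mu_j-\mu_i\ge\delta-(\gamma_r+O(\varepsilon))\eta^2. \tag{13}$$

*4) Certificate.* The $\mu_j$ have the signs of the $\kappa_j$, and we may take $m=1/2$. The matrix $\mathbf B$ is the off-diagonal part of $\mathbf Y$. By (12), $\beta=O(\eta)$ and $\|\mathbf L\|\le r\sqrt N\beta=O(\varepsilon)$. Also,

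$$\|\mathcal R\|\le\|\mathcal E\|+4K\|\mathbf U\|+\max_j|\mu_j-\kappa_j|=O(\varepsilon),$$

so (5) holds.

It suffices to check (6) for consecutive distinct weight values, since the other cases follow by summation. If these values have the same sign, (7) and (13) give $\mu_j-\mu_i>32\beta^2\Delta$ for $C$ large enough. Otherwise, $\mu_j-\mu_i\ge1>64r\beta^2$. Proposition 1 applies. □

### C. Proof of Proposition 3

We reduce from the unweighted maximum-cut problem, which is NP-hard [6]. Take a graph on $n$ vertices. By adding isolated vertices, we may assume that $n$ is large. All $o(1)$ terms are uniform over graphs.

*1) Construction.* Set $N=n^2$, $h=(r-1)/N$, and $b=r^2/(1+2r)$. Then $b<1$ and $\gamma_r=2+2b$. Let

$$\kappa_j^0=1+\lceil j/2\rceil N^{-2}\quad(j\le2n),\qquad \kappa_j^0=1+jN^{-2}\quad(j>2n).$$

The only ties are the pairs $(2u-1,2u)$, one for each vertex $u$. For $j\le2n$, put $j'=N+1-j$ and

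$$(A_{jj'},A_{j'j})=\begin{cases}(1,-1),&j\text{ odd},\\(b,1),&j\text{ even}.\end{cases}$$

For each edge $uv$, put $A_{2u,2v}=A_{2v,2u}=\tau_{uv}$. All other entries of $\mathbf A$ are zero. With $t=N^{-\ell}$ for a large fixed integer $\ell$, define

$$\mathcal C(\mathbf x)=\sum_j\kappa_j^0x_j^4+t^2\sum_u\theta_ux_{2u}^4+4t\sum_{jk}A_{jk}x_j^3x_k .$$

For $\sigma\in\{\pm1\}^n$, let $a$ be the weight vector $\alpha$ with entries $2u-1$ and $2u$ exchanged whenever $\sigma_u=-1$. Then $a_{2u}$ and $a_{2u-1}$ equal their fixed average plus and minus $h\sigma_u/2$. Define

$$J(\sigma)=\sum_u\theta_ua_{2u}+\sum_{j<k}\frac{2(a_jA_{jk}-a_kA_{kj})^2}{a_j\kappa_j^0+a_k\kappa_k^0}. \tag{14}$$

Each term depends on at most two signs, so $J$ is a multilinear polynomial of degree at most two in $\sigma$.

*2) Choice of $\tau$ and $\theta$.* For $j\le2n$, we have $a_j\to1$ and $a_{j'}\to r$, while all $\kappa_k^0\to1$. The derivative in $a_j$ of the $(j,j')$ term of (14) tends to $2$ for odd $j$. For even $j$, it tends to

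$$\frac{d}{da}\,\frac{2(ab-r)^2}{a+r}\bigg|_{a=1}=-2b .$$

These two terms contribute $-(h/2)(\gamma_r+o(1))$ to the coefficient of $\sigma_u$.

The term of edge $uv$ is $\tau_{uv}^2\phi(a_{2u},a_{2v})$, where $\phi(x,y)=2(x-y)^2/(x\kappa^0_{2u}+y\kappa^0_{2v})$. Near $(1,1)$, the first derivatives of $\phi$ are bounded and its mixed derivative is $-2+o(1)$. This term thus has linear coefficients $O(h\tau_{uv}^2)$. Its quadratic part is $-h^2\tau_{uv}^2w_{uv}\sigma_u\sigma_v$, with a rational $w_{uv}=1/2+o(1)$.

Choose a rational $\tau_{uv}$ with $|\tau_{uv}^2w_{uv}-n^{-2}|\le n^{-5}$, so that $\sum_v\tau_{uv}^2=O(1/n)$. Then choose $\theta_u$ to cancel the coefficient of $\sigma_u$ exactly. This gives $\theta_u=\gamma_r+o(1)$ and

$$J(\sigma)=J_0+h^2n^{-2}\big[2\operatorname{cut}(\sigma)+O(1/n)\big]. \tag{15}$$

The rational numbers $\tau_{uv}$, $\theta_u$, and $J_0$ are computable in polynomial time.

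The largest row or column norm of $\mathbf A$ is $1+o(1)$. For $k\ne j$, the entry $\mathcal E_{jjkl}$ vanishes unless $l=j$. Hence

$$\eta^2=(1+o(1))t^2,\qquad \delta=(\gamma_r+o(1))t^2,\qquad \varepsilon=O(\sqrt Nt).$$

So $\mathcal C\in\mathcal T(\gamma,p)$ for $\ell$ and $n$ large.

*3) Value of the maximum.* Let $\tilde O$ hide powers of $N$ that do not depend on $\ell$. Put $\Psi^0=\sum_j\alpha_j\kappa_j^0$ and $P_{ij}=F_{ij}^2$. By Birkhoff's theorem and the rearrangement inequality, as in [14], the contrast at $t=0$ satisfies

$$\sum_{ij}\alpha_i\kappa_j^0P_{ij}^2\le\Psi^0-\sum_{ij}P_{ij}(1-P_{ij}).$$

The perturbation changes the contrast by $\tilde O(t)$. A global maximizer is therefore within $\tilde O(\sqrt t)$ of a signed permutation whose unperturbed value is $\Psi^0-\tilde O(\sqrt t)$. A permutation that does more than exchange tied pairs loses at least $hN^{-2}$, and is excluded for large $\ell$.

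After reordering rows and changing signs, the weights become $a$ for some $\sigma$. The maximizer becomes $\exp\boldsymbol\Omega$, with $\boldsymbol\Omega$ skew-symmetric and $\|\boldsymbol\Omega\|_F=\tilde O(\sqrt t)$. Up to $\tilde O((t+\|\boldsymbol\Omega\|_F)^3)$, the contrast there is

$$\Psi^0+t^2\sum_u\theta_ua_{2u}+\sum_{j<k}\big[4t(a_jA_{jk}-a_kA_{kj})\Omega_{jk}-2(a_j\kappa_j^0+a_k\kappa_k^0)\Omega_{jk}^2\big].$$

Comparison with $\boldsymbol\Omega=\mathbf 0$ shows that $\|\boldsymbol\Omega\|_F=\tilde O(t)$. For each $\sigma$, the displayed quadratic has maximum $\Psi^0+t^2J(\sigma)$, attained at a point of size $\tilde O(t)$. Consequently,

$$\max_{\mathbf F}\Psi_\alpha(\mathbf F)=\Psi^0+t^2\max_\sigma J(\sigma)+\tilde O(t^3).$$

By (15), for large $\ell$, an approximation within $t^2h^2n^{-2}/2$ determines the size of the maximum cut. □

### D. Proof of Proposition 4

We use the Hoeffding, Bernstein, and Hanson–Wright inequalities and the standard sub-Gaussian bounds for sample means and covariances [13]. We also use [1, Th. 1]. It concerns $T\ge n$ independent vectors in $\mathbb R^n$ with Euclidean norm $O(\sqrt n)$ and uniformly subexponential one-dimensional marginals. With probability at least $1-2e^{-c\sqrt n}$, their empirical second-moment matrix is within $O(\sqrt{n/T})$ of its mean in spectral norm.

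For the first claim, put $\zeta=\sqrt{N/T}$. Since $\bar\delta=O(1/N)$, the hypothesis on $T$ gives

$$\sqrt N\zeta\to0,\qquad \zeta^2=o(\bar\delta). \tag{16}$$

The bounds in steps 1–3 hold with probability tending to one. Write $\partial=\hat{\mathrm E}-\mathrm E$, where $\hat{\mathrm E}$ is the sample average, and $\mathcal D=\sum_j\bar\kappa_j\mathbf e_j^{\otimes4}$. The *lines* of a tensor are the vectors with indices $(jjkl)_l$ or $(jlll)_l$.

*1) Source cumulants.* Let $\mathcal K$ be the sample cumulant tensor of $\mathbf s$. Each entry is a fixed polynomial in sample moments of bounded variables. Linearization gives $\mathcal K=\mathcal D+\mathcal L+\mathcal N$, where

$$\mathcal L(\mathbf x)=\partial\big[(\mathbf x^T\mathbf s)^4-6|\mathbf x|^2(\mathbf x^T\mathbf s)^2-4(\mathbf x^T\mathbf s)\,\mathrm E\{(\mathbf x^T\mathbf s)^3\}\big].$$

The entries of $\mathcal N$ have second moments $O(T^{-2})$, so $\|\mathcal N\|_F\to0$ in probability by (16). They are uniformly $O(\log N/T)$ by Hoeffding's inequality, so the lines of $\mathcal N$ have norm $o(\zeta)$.

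Put $\mathbf X=\mathbf{ss}^T-\mathbf I$. Then $\mathcal L_{ijkl}$ is the sum of $\partial[X_{ij}X_{kl}]$, four terms of type $-I_{ik}\partial[s_js_l]$, and four terms of type $-\mathrm E\{s_is_js_k\}\partial[s_l]$. These eight terms define operators of norm $O(\|\partial[\mathbf{ss}^T]\|+|\partial[\mathbf s]|)=O(\zeta)$. We have $\|\mathbf X\|_F=O(N)$, and $\mathbf X$ has uniformly subexponential marginals by the Hanson–Wright inequality. Thus [1], with $n=N^2$, bounds the first term by $O(\sqrt N\zeta)$. It follows that $\|\mathcal K-\mathcal D\|\to0$.

Each line of $\mathcal L$ has the form $\partial[y\mathbf w+\mathbf w']$, where $|y|$ and $|\mathbf w'|$ are bounded and $\mathbf w$ has independent, centered, bounded entries. For $(jjkl)_l$, take $\mathbf w=\mathbf s$. For $(jlll)_l$, take $y=s_j$ and $w_l=s_l^3-3s_l-\mathrm E\{s_l^3\}$. Such vectors have uniformly sub-Gaussian marginals. A net argument bounds each line by $O(\zeta)$ with failure probability at most $e^{-N}$. Hence all lines of $\mathcal K-\mathcal D$ have norm $O(\zeta)$.

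*2) Whitening.* Let $\mathbf S$ be the sample covariance of $\mathbf s$, and write $\mathbf S^{-1/2}=\mathbf I+\mathbf U$. Then $\|\mathbf U\|=O(\zeta)$ and $U_{jj}=-\partial[s_j^2]/2+O(\zeta^2)$. Up to an orthogonal change of basis, $\mathcal C(\mathbf x)=\mathcal K(\mathbf S^{-1/2}\mathbf x)$.

It follows that $\|\mathcal C-\mathcal K\|=O(\zeta)$, which controls the lines $(jjkl)_l$. Multilinearity and step 1 also give

$$\mathcal C_{jjjk}=\mathcal K_{jjjk}+(1+3I_{jk})\bar\kappa_jU_{jk}+O(\zeta^2).$$

For $j\ne k$, this controls the remaining lines, by (16). Thus $\eta=O(\zeta)$ and $\varepsilon\to0$. For $j=k$, it reads

$$\kappa_j=\bar\kappa_j+\hat{\mathrm E}\psi_j(s_j)+O(\zeta^2).$$

*3) The gap.* For $\xi'>0$ small enough in terms of $\xi$, Bernstein's inequality gives

$$\Pr\big\{\hat{\mathrm E}[\psi_{j+1}-\psi_j]\le-(1-\xi')\bar\delta\big\}\le\exp\Big(-\frac{(1-\xi')^2T\bar\delta^2}{4V+O(\bar\delta)}\Big)=o(1/N).$$

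A union bound yields $\delta\ge\xi'\bar\delta-O(\zeta^2)$, so $\eta^2=o(\delta)$. Proposition 2 applies to $2M\mathcal C$. The rows of $\mathbf G=\mathbf F\mathbf S^{-1/2}$ are then $\pm\mathbf e_j+O(\zeta)$, which proves the first claim.

*4) Lower bound.* Let $P$ be the law in the second claim, and put $dP_\theta=(1+\theta\psi/v)\,dP$. The standardized kurtosis $\kappa(\theta)$ of $P_\theta$ is smooth near zero, with $\kappa'(0)=\mathrm E\{\psi^2\}/v=1$. For $c$ small, we can choose $\theta_j$ with $\kappa(\theta_j)=\kappa(0)+j\bar\delta$ for $j\le N$. The standardized laws then satisfy A2, and all variances are close to one.

Observe a vector with independent coordinates of laws $P_{\theta_j}$, modified as follows. For each $u\le n=\lfloor N/\log N\rfloor$, an independent fair coin decides, once for the whole sample, whether coordinates $2u-1$ and $2u$ are exchanged. Each resulting model satisfies A2, with $\mathbf H$ a scaled permutation. Since the scales are close to one, no separator sorts the sources for two different coin patterns. The average success probability is therefore at most $\prod_u(1-e_u)$, where $e_u$ is the Bayes error for the $u$th coin.

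Let $f_0,f_1$ be the two possible densities of the $T$ samples of pair $u$, and let $\Lambda=\log(f_0/f_1)$. Then

$$2e_u=\int\min(f_0,f_1)=\int\sqrt{f_0f_1}\,e^{-|\Lambda|/2}.$$

Uniformly for $u\le n$, the parameters $\theta_{2u-1},\theta_{2u}$ tend to zero and differ by $(1+o(1))\bar\delta$. Hence

$$\int\sqrt{f_0f_1}=\Big(1-(1+o(1))\frac{\bar\delta^2}{8v}\Big)^{2T}\ge N^{-1+\xi/4-o(1)} .$$

Under the probability density proportional to $\sqrt{f_0f_1}$, the variable $\Lambda$ is a sum of $T$ independent symmetric terms of size $O(\bar\delta)$. Its mean modulus is thus $O(\sqrt T\bar\delta)=O(\sqrt{\log N})$. Jensen's inequality gives $e_u\ge N^{-1+\xi/4-o(1)}$. The average success probability is at most $\exp(-N^{\xi/4-o(1)})$, which proves the second claim. □
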